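# The Sharp Achievable Region of Agnostic Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a ranked list of hypotheses and $n$ target samples, exactly which learning errors can be guaranteed at all ranks at once? Yu and Avestimehr answered this up to constant factors. We answer it with the optimal leading constant, jointly in the rank $k$ and the failure probability $\delta$. The optimal guarantees form an explicit one-parameter family, indexed by the error allowed at the first rank. They are attained by a penalty calibrated to the covariance of the losses, and in general no data-independent penalty attains them. As a special case, the minimax error for $K\le\delta^{-9}$ hypotheses under an arbitrary loss in $[0,1]$ is asymptotically $\sqrt{(2\log\frac1\delta+\frac23\log K)/n}$. Empirical risk minimization can need $9/8$ times the optimal number of samples.

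## 1 Introduction

Experience from earlier tasks often reaches a learner as an order of preference among candidate models. The order may be wrong for the new task. One therefore wants a small error when an early candidate is best, and a controlled error when a late one is.

Yu and Avestimehr [1] formalized this as *agnostic transfer learning*. Their algorithm has error $0$ when $h_1$ is optimal and error at most $4\sqrt{\log(k/\delta)/n}$ when $h_k$ is optimal, with probability $1-\delta$. Their lower bound has the same form, with constant $1/4$.

A constant-factor description cannot show the trade-off between ranks. Favoring $h_1$ has a price of order $\sqrt{\log(1/\delta)/n}$, which disappears into the constant. Nor can it decide whether a penalty based on rank alone is the right method. We settle both questions by closing the gap. Define

$$
U_k=\begin{cases}\sqrt{\dfrac{2\log\frac1\delta+\frac23\log k}{n}}, & k\le\delta^{-9},\\[3mm] \dfrac{\sqrt{\log\frac1\delta}+\sqrt{\log k}}{\sqrt{2n}}, & k\ge\delta^{-9},\end{cases}
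$$

$$
V_k=\max_{0\le\alpha\le1}\frac{(1+\alpha+\sqrt{2+2\alpha})\sqrt{\log\frac1\delta}+\sqrt{(1-\alpha^2)\log k}}{\sqrt{2n}}.
$$

**Theorem** (Informal). *Suppose an error $\eta\ge0$ is allowed when $h_1$ is optimal. For $k\ge2$ with $1\ll\log(k/\delta)\ll n$, the smallest error that can be guaranteed at all ranks $2,\dots,k$ is*
$$(1+o(1))\max\{U_k,\;V_k-\eta\}.$$
*A single algorithm attains this for all such $k$.*

The case $\eta=0$ is the sharp form of the main theorem of [1]. The other values of $\eta$ give the rest of the frontier.

Section 2 discusses related work, Section 3 fixes notation, and Section 4 states the results. Sections 5 and 6 prove the upper and lower bounds. Section 7 treats exponentially large ranks and lists what remains open.

## 2 Prior works

The closest work is [1], whose model we use unchanged. Its algorithm belongs to the family of structural risk minimization and Occam penalties [2, 3]. Recent optimal results in agnostic learning, such as [4], also hold up to universal constants. Unequal guarantees against different comparators have been studied in online learning by Koolen [5], who solves the case of two experts exactly, and for bandits by Lattimore [6], up to constants.

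Equal guarantees on a finite class form the selection problem of Bechhofer [7]. For independent Gaussian populations and fixed $\delta$, the leading constant as $K\to\infty$ is due to Robbins and Siegmund; see [8]. For bounded populations, the standard sufficient sample size is $2\epsilon^{-2}\log((K-1)/\delta)$ [9]. Joo [10] characterizes minimax expected-regret rules for a fixed number of Gaussian populations, and shows that they depend on the covariance. Here the dependence between hypotheses is unknown and worst-case, and $k$ and $1/\delta$ may grow together.

Several of our tools are standard:

- Bootstrap calibration of model selection appears in [11, 12].
- Bounding selection bias by mutual information follows [13, 14].
- The auxiliary variable in Lemma 3 and the sum identity used there come from the broadcast-channel converses of Csiszár and Körner [15].
- Lemma 2 is a multiplicative version of the Lindeberg argument with a smoothed maximum [16, 17].
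- The lower bound uses the truncated second moment method [18].

Our contributions are the frontier itself, the calibration argument of Section 5, and the matching correlated instances. We use no result of [1]. In particular, we avoid the step in its Section 6.2 that applies Jensen's inequality to a concave function in the reverse direction.

## 3 Preliminaries

The learner receives $n$ i.i.d. points from a distribution $P$ on $\mathcal X\times\mathcal Y$, a loss $l:\mathcal X\times\mathcal Y\times\mathcal H\to[0,1]$, and a finite or infinite list $Z=(h_1,h_2,\dots)$ of at least two distinct hypotheses. It returns $\hat h\in\mathcal H$, possibly at random. Let $R(h)=\mathbb E_P\,l(x,y,h)$.

Fix $0<\delta<1/4$. A *learning error function* $\{\epsilon_h^*\}_{h\in\mathcal H}$ is *achievable* if some algorithm satisfies
$$\mathbb P[R(\hat h)-R(h)\le\epsilon_h^*]\ge1-\delta$$
for every $h$ and every $(P,l)$ under which $h$ minimizes $R$. As in [1], the domain is as large as needed. Logarithms are natural.

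Put $r_k=\sqrt{2\log k}$ and $z_\delta=\sqrt{2\log(1/\delta)}$. For $\alpha\in[0,1]$ we always write
$$\beta=\sqrt{1-\alpha^2},\qquad S=\sqrt{1+3\alpha^2},$$
and subscripts, primes and bars on $\alpha$ carry over to $\beta$ and $S$. Define
$$G(r,z)=\max_\alpha\{zS+\beta r\},\qquad A(r,z)=\max_\alpha\{z(1+\alpha+\sqrt{2+2\alpha})+\beta r\}.$$

Since $S^2+3\beta^2=4$, Cauchy–Schwarz gives $G=2\sqrt{z^2+r^2/3}$ for $r\le3z$. For $r\ge3z$ the maximum is at $\beta=1$, and $G=z+r$. Thus
$$U_k=\frac{G(r_k,z_\delta)}{2\sqrt n},\qquad V_k=\frac{A(r_k,z_\delta)}{2\sqrt n}.$$
Both $G$ and $A$ are nondecreasing, homogeneous of degree one, $1$-Lipschitz in $r$ and $4$-Lipschitz in $z$.

We also use
$$f(\alpha)=1+\alpha-\tfrac23S,\qquad g(\alpha)=\sqrt{2+2\alpha}-\tfrac13S.$$
Because $S\ge2\alpha$, we have $dS/d\alpha\le3/2$, so $f$ and $g$ are nondecreasing. They are positive, with $f(0)+g(0)=\sqrt2$ and $f(1)+g(1)=2$. Hence
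$$r+z\le G\le r+2z,\qquad G+\sqrt2\,z\le A\le G+2z.\tag{1}$$

## 4 Main Results

In Theorems 1–3, $\gamma\in(0,1)$ is arbitrary, $C$ is a sufficiently large constant depending only on $\gamma$, and
$$\tau_k=\gamma\sqrt{\frac{\log(k/\delta)}n}+\frac C{\sqrt n}.$$

**Theorem 1** (Algorithmic Upper Bound). *Let $n\ge C\log(1/\delta)$. For every list $Z$ and every $\eta\ge0$, the following function is achievable:*
$$\epsilon_h^*=\begin{cases}\eta,&h=h_1,\\ \max\{U_k,V_k-\eta\}+\tau_k,&h=h_k,\ k\ge2,\\ 1,&\text{otherwise.}\end{cases}$$

**Theorem 2** (Matching Lower Bound). *For every achievable function there is a list $h_1,h_2,\dots$ with the following property. If $k\ge2$ and $n\ge C\log(k/\delta)$, then every $h\notin\{h_1,\dots,h_{k-1}\}$ satisfies*
$$\epsilon_h^*\ge\max\{U_k,V_k-\epsilon_{h_1}^*\}-\tau_k.$$

Since $U_k\ge\sqrt{\log(k/\delta)/(2n)}$, the two bounds agree up to a factor $1+o(1)$ when $1\ll\log(k/\delta)\ll n$.

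*Remark 1* (Price of a Favorite). By (1),
$$\sqrt{\log(1/\delta)/n}\le V_k-U_k\le\sqrt{2\log(1/\delta)/n}.$$
So zero error at $h_1$ is paid for at every other rank. Once $\eta\ge\sqrt{2\log(1/\delta)/n}$, all the values $U_k$ are attained together. Taking $\eta=U_K$ gives the sharp result for ordinary finite classes.

**Corollary 1.** *Let $|\mathcal H|=K\ge2$, with $\log(K/\delta)\to\infty$ and $\log(K/\delta)=o(n)$. The minimax learning error at confidence $1-\delta$ is $(1+o(1))U_K$.*

*Remark 2* (Comparison to Fixed Penalties). A *fixed-penalty rule* returns a minimizer of the empirical risk plus a real-valued penalty that does not depend on the sample. Examples are empirical risk minimization and the algorithm of [1]. These rules obey stronger lower bounds, proved in Appendix A.

**Theorem 3** (Fixed penalties are suboptimal). *Let $k\ge2$ and $n\ge C\log(k/\delta)$. If a fixed-penalty rule achieves $\epsilon^*$, then any distinct $h_1,\dots,h_k$ satisfy*
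$$\max_{j\le k}\epsilon_{h_j}^*\ge\frac{\sqrt{\log\frac1\delta}+\sqrt{\log\frac k\delta}}{\sqrt{2n}}-\tau_k,\qquad \epsilon_{h_1}^*+\max_{2\le j\le k}\epsilon_{h_j}^*\ge\frac{3\sqrt{\log\frac1\delta}+\sqrt{\log\frac k\delta}}{\sqrt{2n}}-\tau_k.$$

The table lists leading constants in units of $\sqrt{\log(k/\delta)/n}$. In these units the bounds of [1] are $1/4$ and $4$.

| Regime | $U_k$ | Theorem 3, first bound | $V_k$ | Theorem 3, second bound |
|---|---|---|---|---|
| $k$ fixed, $\delta\to0$ | $\sqrt2$ | $\sqrt2$ | $2\sqrt2$ | $2\sqrt2$ |
| $k=\delta^{-3}\to\infty$ | $1$ | $\sqrt{9/8}$ | $1.69\ldots$ | $1.76\ldots$ |
| $\delta$ fixed, $k\to\infty$ | $1/\sqrt2$ | $1/\sqrt2$ | $1/\sqrt2$ | $1/\sqrt2$ |

In particular, for $K=\delta^{-3}$, empirical risk minimization asymptotically needs at least $9/8$ times the minimax sample size.

## 5 Algorithmic Upper Bound

We work with the rewards $X_j=1-2l(x,y,h_j)\in[-1,1]$. For a sample $W=(W_1,\dots,W_N)$ of reward vectors and a distribution with mean vector $\mu$, let
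$$M_j(W)=\frac1{\sqrt N}\sum_{i=1}^N(W_{ij}-\mu_j).$$
Given $z>0$ and $\bar\eta\in[0,2z]$, put
$$b(r)=\max\{G(r,z),\,A(r,z)-\bar\eta\}.$$
The main step is to show that every distribution admits penalties that realize the profile $b$.

**Lemma 1** (Calibration). *Let $Q$ be finitely supported on $[-1,1]^K$, where $K\ge2$, and let $q=\lceil r_K\rceil+1$. Suppose*
$$2+8\sqrt{2\log(2q)}+\frac{6(z^2+2q^2)}{\sqrt N}\le\Delta\le\frac z4.\tag{2}$$
*Set $a_1=\bar\eta-\Delta$ and $a_k=b(r_k)+3\Delta$ for $k\ge2$. There are penalties $p_k\in[r_k,r_k+10z]$ such that, for every $k\le K$,*
$$Q^N\Big[\max_{j\ne k}(M_j-p_j)-(M_k-p_k)>a_k\Big]\le e^{-z^2/2}.\tag{3}$$

The algorithm applies Lemma 1 to an empirical distribution. It has a small parameter $\theta\in(0,1/4]$ and a large constant $z_0=z_0(\theta)$.

**Algorithm 1** Calibrated Agnostic Transfer Learning

1. Set $z=\max\{(1+\theta)z_\delta,z_0\}$, $\Delta=\theta z$, $m=\lceil\theta n\rceil$, $N=n-m$ and $\bar\eta=\min\{2\sqrt N\eta,2z\}$.
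2. Let $K$ be the smaller of $\lfloor e^{z^2/(2\theta^2)}\rfloor$ and the length of $Z$.
3. Let $Q$ be the empirical distribution of $(X_1,\dots,X_K)$ on the first $m$ points. Take $p_1,\dots,p_K$ from Lemma 1. For $j>K$, set $p_j=r_j+12z$.
4. Let $\hat R$ be the empirical risk on the other $N$ points. Return the first $h_j$ minimizing $\hat R(h_j)+p_j/(2\sqrt N)$.

The next lemma transfers (3) from $Q$ to the true distribution. It is proved in Appendix B.

**Lemma 2.** *Let $M$ and $M'$ be the centered, normalized sums of $N$ draws from two distributions on $[-1,1]^K$ whose covariance matrices differ entrywise by at most $\kappa$. Suppose $\lambda=(\log K+z^2/2)/\Delta\le\sqrt N$. Fix $k$ and real numbers $t_j$. If $\mathbb P[\max_{j\ne k}(M_j'-M_k'-t_j)>0]\le e^{-z^2/2}$, then*
$$\mathbb P\Big[\max_{j\ne k}(M_j-M_k-t_j)>\Delta\Big]\le4\exp\Big(-\frac{z^2}2+C_0\Big(\lambda^2\kappa+\frac{\lambda^3}{\sqrt N}\Big)\Big),$$
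*where $C_0$ is an absolute constant.*

### 5.1 Proof of Theorem 1

We choose $\theta$, then $z_0$, then $C$. Since $z^2=O_\theta(\log(1/\delta))$, a large $C$ makes $z/\sqrt n$ as small as we wish. We have $q\le z/\theta+2$ and $\lambda\le z/\theta^3$. So (2) and $\lambda\le\sqrt N$ hold when $z_0$ and $C$ are large.

Fix $(P,l)$ and a rank $k$. Compute $M_j$ from the last $N$ points, centered at the true means. We bound the probabilities of four bad events.

- By Hoeffding's inequality [19] for the first and second moments, the covariance of $Q$ is entrywise within $\kappa=3\sqrt{(z^2+2\log(4K^2))/m}=O_\theta(z/\sqrt n)$ of the true one, except with probability $e^{-z^2/2}$.
- Suppose that holds and $k\le K$. By Lemmas 1 and 2, applied conditionally on the first $m$ points,
$$\max_{j\le K,\,j\ne k}(M_j-p_j)-(M_k-p_k)\le a_k+\Delta,$$
except with probability $4\exp(-z^2/2+O_\theta(z^3/\sqrt n))$.
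- We have $-M_k\le z$, except with probability $e^{-z^2/2}$.
- We have $M_j\le r_j+z$ for all $j$, except with probability
$$\sum_je^{-(r_j+z)^2/2}\le e^{-z^2/2}\Big(1+\int_0^\infty re^{-zr}\,dr\Big)\le2e^{-z^2/2}.$$

The total is at most $8\exp(-z^2/2+O_\theta(z^3/\sqrt n))\le\exp(-z^2/(2(1+\theta)^2))\le\delta$.

Assume that none of these events occurs, and that the algorithm returns $h_j$ with $j\ne k$. Then
$$2\sqrt N\,(R(h_j)-R(h_k))\le(M_j-p_j)-(M_k-p_k).$$
There are three cases for the right side.

- If $j,k\le K$, it is at most $a_k+\Delta$.
- If $k\le K<j$, it is at most $-11z+z+(r_k+10z)=r_k$.
- If $k>K$, it is at most $z+z+(r_k+12z)\le(1+14\theta)r_k$, because $r_k>z/\theta$.

For $k=1$ we have $r_1=0$, so the error is at most $\bar\eta/(2\sqrt N)\le\eta$. For $k\ge2$ it is at most $(b(r_k)+4\theta z+14\theta r_k)/(2\sqrt N)$. By (1),
$$\frac{b(r_k)}{2\sqrt N}=\max\Big\{\frac{G(r_k,z)}{2\sqrt N},\ \frac{A(r_k,z)}{2\sqrt N}-\eta\Big\}.$$
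Now use $z\le(1+\theta)z_\delta+z_0$ and $N\ge(1-2\theta)n$. The error is at most
$$\max\{U_k,V_k-\eta\}+O(\theta)\sqrt{\log(k/\delta)/n}+O(z_0/\sqrt n),$$
with absolute implied constants. Taking $\theta$ to be a small multiple of $\gamma$ proves the theorem. □

The argument did not use optimality of $h_k$, so the guarantee holds against each fixed comparator.

It remains to prove Lemma 1. If calibration fails, we will find a random sequence of hypotheses in which each is beaten by the next, by a large margin, on a sample that is not too unlikely. Each interior hypothesis then wins on one sample and loses on another. The next two lemmas limit the total of these margins.

### 5.2 One hypothesis and two samples

Let $\Omega$ be the support of $Q$, and center each $M_j$ under $Q$. For an arbitrary random element $W$ of $\Omega^N$ and a random index $J$, write
$$d(W)=2\,\mathrm{KL}(\mathrm{law}(W)\,\|\,Q^N),\qquad d(W|J)=d(W)+2I(J;W).$$
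Thus $d(W|J)$ is twice the average divergence of $\mathrm{law}(W|J)$ from $Q^N$.

We use the transportation form of Bernstein's inequality [20, Chapters 2 and 4]. If $|\phi|\le B$, and $\phi$ has mean zero and variance $\sigma^2$ under $\nu$, then
$$|\mathbb E_{\nu'}\phi|\le\sigma\sqrt{2\,\mathrm{KL}(\nu'\|\nu)}+\tfrac B3\,\mathrm{KL}(\nu'\|\nu).\tag{4}$$
This follows from the variational formula for KL and the bound $\log\mathbb E_\nu e^{t\phi}\le t^2\sigma^2/(2(1-Bt/3))$ for $0<t<3/B$.

**Lemma 3.** *Let $W$ and $W'$ be conditionally independent given $J$. There are $\alpha\in[0,1]$ and $0\le c\le2\min\{I(J;W),I(J;W')\}$ such that*
$$|\mathbb E M_J(W)|\le\alpha\sqrt{d(W)+c}+\beta\sqrt{2I(J;W)-c}+\frac{3\,d(W|J)}{2\sqrt N},$$
*and the same inequality holds for $W'$ with the same $\alpha$ and $c$.*

*Proof.* Let $T$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Put $\Xi=(T,W_{<T},W'_{>T})$ and
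$$c=2\sum_iI(W_i;W'_{>i}\mid W_{<i})=2\sum_iI(W_i';W_{<i}\mid W'_{>i}).$$
The two sums agree because both expand to $\sum_{i<j}I(W_i;W_j'\mid W_{<i},W'_{>j})$. This is the Csiszár sum identity.

Let $d_0=\mathbb E\,\mathrm{KL}(\mathrm{law}(W_T|\Xi)\,\|\,Q)$ and $d_1=I(J;W_T\mid\Xi)$. The chain rule gives
$$2Nd_0=d(W)+c,\qquad 2N(d_0+d_1)=d(W|J),$$
where the second equality uses conditional independence. Hence $2Nd_1=2I(J;W)-c\ge0$.

For $\omega\in\Omega$ let $u_j(\omega)=\omega_j-\mu_j$. Then $|u_j|\le2$, and $\|u_j\|\le1$ in $L^2(Q)$. Define
$$\bar u_\Xi(\omega)=\mathbb E[u_J(\omega)\mid\Xi],\qquad v_\Xi(\omega)=\mathrm{Var}(u_J(\omega)\mid\Xi)\le4,\qquad \alpha^2=\mathbb E\|\bar u_\Xi\|^2.$$
The variance decomposition gives $\mathbb E\sum_\omega Q(\omega)v_\Xi(\omega)\le\beta^2$.

Applying (4) with reference law $\mathrm{law}(\Xi)\otimes Q$ gives
$$|\mathbb E\,\bar u_\Xi(W_T)|\le\alpha\sqrt{2d_0}+\tfrac23d_0.$$

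Next take the reference law that keeps the laws of $(\Xi,J)$ and $(\Xi,W_T)$ but makes $J$ and $W_T$ independent given $\Xi$. Under it, $(u_J-\bar u_\Xi)(W_T)$ has mean zero and variance $\sigma^2=\mathbb E\,v_\Xi(W_T)$. The triangle inequality in $L^2$ and the bound $\sum(\sqrt{\nu'}-\sqrt\nu)^2\le\mathrm{KL}(\nu'\|\nu)$ show that $\sigma\le\beta+2\sqrt{d_0}$. So (4) gives
$$|\mathbb E(u_J-\bar u_\Xi)(W_T)|\le(\beta+2\sqrt{d_0})\sqrt{2d_1}+\tfrac43d_1.$$

The two bounds sum to at most $\alpha\sqrt{2d_0}+\beta\sqrt{2d_1}+3(d_0+d_1)$. Since $\mathbb EM_J(W)=\sqrt N\,\mathbb Eu_J(W_T)$, the claim for $W$ follows. For $W'$, apply the chain rule in reverse order. The variable $\Xi$ is the same, and therefore so is $\alpha$. □

### 5.3 An inequality along paths

**Lemma 4.** *Let $L\ge1$. For $0\le t\le L$, let $\alpha_t\in[0,1]$, $\rho_t\ge0$ and $0\le c_t\le\rho_t^2$. Assume that $c_0=c_L=0$ and that no two consecutive $\rho_t$ vanish. For $t<L$, let $0\le D_t\le z^2-c_t$. Put $b_t=\bar\eta$ if $\rho_t=0$, and $b_t=b(\rho_t)$ otherwise. Then*
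$$\sum_{t=0}^{L-1}\Big[\alpha_t\sqrt{D_t+c_t}+\beta_t\sqrt{z^2-D_t-c_t}+\alpha_{t+1}\sqrt{D_t+c_{t+1}}+\beta_{t+1}\sqrt{\rho_{t+1}^2-c_{t+1}}\Big]\le4z+\sum_{t=1}^Lb_t.$$

*Proof.* By homogeneity take $z=1$, so that every $c_t\le1$. Call the node $t$ a *hub* if $\rho_t=0$. Hubs have $c_t=0$.

*Step 1: separating adjacent nodes.* Let $F$ be the sum of the first three terms in the $t$-th bracket. Drop the subscript $t$, and use primes for $t+1$. Put $x=\sqrt{D+c}$, $w=\sqrt{1-x^2}$ and $y=\sqrt{x^2-c+c'}$, so that $F=\alpha x+\beta w+\alpha'y$. We claim that
$$F\le\begin{cases}\big(\frac13S-\frac c4\big)+\big(\frac23S'+\frac{S'c'}4\big),&\text{if neither node is a hub},\\[1mm] 1+\alpha'+\frac{S'c'}4,&\text{if }t\text{ is a hub},\\[1mm] \sqrt{2+2\alpha}-\frac c4,&\text{if }t+1\text{ is a hub}.\end{cases}\tag{5}$$

For the first case, let $T=\sqrt{4-3x^2}=\|(x,2w)\|$, and note that $S=\|(2\alpha,\beta)\|$. Cauchy–Schwarz gives $S\ge2\alpha x+\beta w$ and $T\ge\alpha x+2\beta w$. Hence $\alpha x+\beta w\le(S+T)/3$. By the AM–GM inequality,
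$$\frac T3\le\frac1{3S'}+\frac{S'}3-\frac{S'x^2}4,\qquad \alpha'y\le\frac{\alpha'^2}{S'}+\frac{S'y^2}4=\frac{S'}3-\frac1{3S'}+\frac{S'y^2}4.$$
Add these bounds and use $S'\ge1$.

In the second case, $F\le1+\alpha'\sqrt{1+c'}\le1+\alpha'+\alpha'c'/2$, and $2\alpha'\le S'$. In the third case, $y=\sqrt{x^2-c}\le x-c/2$, and $(1+\alpha)x+\beta w\le\sqrt{2+2\alpha}$. This proves (5).

Charge each term in (5), and each fourth term of a bracket, to the node whose parameters it contains. The constant $1$ in the second case goes to node $t+1$. Hubs receive nothing, and node $0$ receives at most $2$. If $L$ is not a hub, add $S_L/3$ to its charge. A non-hub $t\ge1$ then has charge
$$\Gamma_t(\alpha_t)+\frac{(S_t-1)c_t}4+\beta_t\sqrt{\rho_t^2-c_t},\tag{6}$$
where
$$\Gamma_t=S+f\cdot\mathbf 1[t-1\text{ is a hub}]+g\cdot\mathbf 1[t<L\text{ and }t+1\text{ is a hub}].$$
In all four cases, $\Gamma_t$ is Lipschitz with constant $1+1/\sqrt2<7/4$.

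*Step 2: removing $c_t$.* Drop the subscript and put $\bar\alpha=\alpha\sqrt{1-c/4}$. Then $\bar\beta^2=\beta^2+\alpha^2c/4$, so Cauchy–Schwarz gives
$$\beta\sqrt{\rho^2-c}+\alpha c/2\le\bar\beta\rho.$$
By convexity, $\alpha-\bar\alpha\le(1-\sqrt3/2)\alpha c\le\alpha c/7$. Hence $\Gamma(\alpha)\le\Gamma(\bar\alpha)+\alpha c/4$. Also $S-1\le\alpha$. Therefore (6) is at most $\Gamma_t(\bar\alpha_t)+\bar\beta_t\rho_t$.

*Step 3: summing over runs.* Split the non-hubs of $\{1,\dots,L\}$ into maximal runs of consecutive nodes. Consider a run with a hub on each side, and let $i$ be an endpoint of the run with the larger value of $\bar\alpha$. Since $f$ and $g$ are nondecreasing, the run's charge is at most
$$\sum_t(\bar S_t+\bar\beta_t\rho_t)+f(\bar\alpha_i)+g(\bar\alpha_i)\le A(\rho_i,1)+\sum_{t\ne i}G(\rho_t,1)\le\bar\eta+\sum_tb(\rho_t).$$
The term $\bar\eta$ is the value $b_t$ of the hub that follows the run.

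Only the first run can lack a preceding hub, and only the last can lack a following hub. Together such runs exceed their share $\sum_tb(\rho_t)$ by at most $g(1)+f(1)=2$. Adding the charge of node $0$ completes the proof. □

### 5.4 Proof of Lemma 1

*Step 1: a fixed point.* Let $\psi_k(p)$ be the largest $y$ such that
$$Q^N\Big[\max_{j\ne k}(M_j-p_j)-M_k\ge y\Big]\ge e^{-z^2/2}.$$
This function is continuous and nonincreasing in $p$. Consider the self-map of the box $\prod_k[r_k,r_k+10z]$ whose $k$-th coordinate is $a_k-\psi_k(p)$, clipped to $[r_k,r_k+10z]$. It is continuous and order-preserving, so its iterates from the top corner decrease to a fixed point $p$.

If $p_k>r_k$ for all $k$, then $p_k\le a_k-\psi_k(p)$ for all $k$, which implies (3). We therefore assume that $p_{k_0}=r_{k_0}$ for some $k_0$, and derive a contradiction.

*Step 2: a chain of winners.* Call $k$ *saturated* if $p_k=r_k+10z$. An unsaturated $k$ has $p_k\ge a_k-\psi_k(p)$, so the event
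$$E_k=\Big\{\max_{j\ne k}(M_j-p_j)-(M_k-p_k)\ge a_k\Big\}$$
has probability at least $e^{-z^2/2}$. Let $\nu_k=Q^N(\cdot\mid E_k)$ for unsaturated $k$, and $\nu_k=Q^N$ otherwise. In both cases $d\nu_k/dQ^N\le e^{z^2/2}$.

Start at $J_0=k_0$. Given the past, draw $W^t\sim\nu_{J_t}$, and let $J_{t+1}$ be the first maximizer of $M_j(W^t)-p_j$ over $j\ne J_t$. Stop on reaching a saturated index or after $L_0=\lceil20z/\Delta\rceil$ steps, whichever comes first.

Record the number of steps $L\ge1$ and the levels $\rho_t=\lceil r_{J_t}\rceil$. There are at most $q^L$ records of length $L$, and $\sum_L2^{-L}\le1$. So some record of some length $L$ has probability at least $(2q)^{-L}$. Fix it, and condition on it from now on.

The conditioning event has the form $\bigcap_{t=1}^L\{J_t\in\mathcal C_t\}$ for deterministic sets $\mathcal C_t$. Hence the conditioned process is still Markov: given $J_t$, the sample $W^t$ is independent of the earlier samples.

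Let $Y=\sum_{t<L}\big(M_{J_{t+1}}(W^t)-M_{J_t}(W^t)\big)$. Its $t$-th term is at least $a_{J_t}+p_{J_{t+1}}-p_{J_t}$. By (1), every $a_k-r_k$ lies in $[-\Delta,4z+3\Delta]$, an interval of length at most $5z$. Telescoping, with $p_{J_0}=r_{J_0}$, gives
$$Y\ge\sum_{t=1}^La_{J_t}-5z+(p_{J_L}-r_{J_L}).\tag{7}$$

*Step 3: the information available to the chain.* For $t<L$, define $e_t\ge0$ by
$$e_t^2=2\,\mathbb E\,\mathrm{KL}(\mathrm{law}(W^t|J_t)\,\|\,\nu_{J_t}),$$
and put $e_L=0$. By the chain rule, $\frac12\sum_te_t^2$ is the divergence of the conditioned process from the original one. Therefore
$$\sum_te_t^2\le2L\log(2q)\le Lq^2,\qquad\sum_te_t\le L\sqrt{2\log(2q)}.\tag{8}$$
The density bound on $\nu_k$ gives $d(W^t|J_t)\le z^2+e_t^2$. Since $J_t\le e^{\rho_t^2/2}$, its entropy is at most $\rho_t^2/2$.

Add two samples $W^{-1}$ and $W^L$ drawn from $Q^N$, independent of everything else. For $0\le t\le L$, apply Lemma 3 to $J_t$, $W^{t-1}$ and $W^t$, obtaining $\alpha_t$ and $\tilde c_t$. Then $\tilde c_0=\tilde c_L=0$ and $\tilde c_t\le\rho_t^2$. For $t<L$ we also have $d(W^t)+\tilde c_t\le z^2+e_t^2$. Set
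$$c_t=\min\{\tilde c_t,z^2\},\qquad D_t=\min\{d(W^t),z^2-c_t\}.$$
The nonnegative differences $\tilde c_t-c_t$ and $d(W^t)-D_t$ have sum at most $e_t^2$. So the four radicands that Lemma 3 supplies for the $t$-th term of $Y$ satisfy
$$\begin{aligned}d(W^t)+\tilde c_t&\le D_t+c_t+e_t^2,\\ 2I(J_t;W^t)-\tilde c_t&\le z^2-D_t-c_t+e_t^2,\\ d(W^t)+\tilde c_{t+1}&\le D_t+c_{t+1}+e_t^2+e_{t+1}^2,\\ 2I(J_{t+1};W^t)-\tilde c_{t+1}&\le\rho_{t+1}^2-c_{t+1}.\end{aligned}$$
The two remainders in Lemma 3 total at most $3(z^2+e_t^2+q^2)/\sqrt N$.

We have $\rho_t=0$ exactly when $J_t=1$, and $J_{t+1}\ne J_t$. Hence Lemma 4 applies. With (8), it gives
$$\mathbb EY\le4z+\sum_{t=1}^Lb_t+4L\sqrt{2\log(2q)}+\frac{3L(z^2+2q^2)}{\sqrt N}.\tag{9}$$

*Step 4: the contradiction.* If $J_t=1$, then $b_t=a_{J_t}+\Delta$. Otherwise $b_t\le a_{J_t}-3\Delta+1$. At most $(L+1)/2$ of $J_1,\dots,J_L$ equal $1$, so
$$\sum_{t=1}^Lb_t\le\sum_{t=1}^La_{J_t}+L-L\Delta+2\Delta.$$
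Combining this with (2), (7) and (9) yields
$$\mathbb E(p_{J_L}-r_{J_L})+\frac{L\Delta}2\le9z+2\Delta<10z.$$
Both terms on the left are nonnegative. If $L<L_0$, then $J_L$ is saturated and the first term equals $10z$. If $L=L_0$, the second term is at least $10z$. Either case is a contradiction. □

## 6 Matching Lower Bound

We show that an achievable function satisfies
$$\max_{j\le k}\epsilon_{h_j}^*\ge U_k-\tau_k,\qquad\epsilon_{h_1}^*+\max_{2\le j\le k}\epsilon_{h_j}^*\ge V_k-\tau_k\tag{10}$$
for any distinct $h_1,\dots,h_k$, provided $k\ge2$ and $n\ge C\log(k/\delta)$.

This implies Theorem 2. Choose each $h_j$ so that $\epsilon_{h_j}^*$ is within $1/n$ of the infimum over the hypotheses not yet chosen. Apply (10) to $h_1,\dots,h_{k-1},h$, and absorb $1/n$ into $C/\sqrt n$.

Fix a small $\theta>0$, and put
$$r=r_k,\quad z=z_\delta,\quad s=\sqrt{r^2+z^2},\quad r'=(r-\theta s)_+,\quad z'=(z-\theta s)_+,\quad\bar\epsilon_j=2\sqrt n\,\epsilon_{h_j}^*.$$
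We may assume that $s$ exceeds any given constant depending on $\theta$, since otherwise the term $C/\sqrt n$ makes (10) trivial. A large $C$ also makes $s/\sqrt n$ as small as we wish.

A data point is $(\xi,X_1,\dots,X_k)\in\{\pm1\}^{k+1}$. The loss of $h_j$ is $(1-X_j)/2$, and all other hypotheses have loss $1$. Choose a nonempty set $\mathcal A\subset\{1,\dots,k\}$ of *leaves*, a value $\alpha$ with $\beta\ge\theta$, and an offset $t$ with $|t|\le6s$.

Under the reference law $P_0$, the sign $\xi$ is uniform, the $X_j$ are independent given $\xi$, and
$$\mathbb E[X_j\mid\xi]=\alpha\xi+t/\sqrt n\qquad(j\in\mathcal A).$$
The conditional laws of the other coordinates are arbitrary for now. The law $P_{j,x,v}$ is obtained by setting $\mathbb E\xi=x/\sqrt n$ and raising the conditional mean of leaf $j$ by $\beta v/\sqrt n$. Probabilities below refer to $n$ samples together with the learner's randomness.

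**Lemma 5.** *Let $v=0$, or let $v=r'$ and $|\mathcal A|\ge k/3$. If $P_0(E)\ge1/2$, then there is a leaf $j$ such that $P_{j,0,v}(E)\ge0.4$ and*
$$P_{j,x,v+w}(E)>\delta\quad\text{whenever }x^2+w^2\le z'^2.$$

*Proof.* The divergence between signs with means $a$ and $a+h$ is $h^2/(2(1-a^2))+O_\theta(|h|^3)$, when $1-a^2\ge\theta^2/2$ and $h$ is small. Consider $P'=P_{j,x',v'}$ and $P''=P_{j,x'',v''}$, with parameters of size $O(s)$. Under $P'$, the $n$-sample log-likelihood ratio has variance $O_\theta(s^2)$ and mean
$$\tfrac12\big((x'-x'')^2+(v'-v'')^2\big)+O_\theta(s^3/\sqrt n).$$
By Chebyshev's inequality,
$$P'\Big[\log\frac{dP'}{dP''}\le\frac{(x'-x'')^2+(v'-v'')^2}2+\frac{\theta^2s^2}4\Big]\ge0.99.\tag{11}$$

The first assertion is immediate if $v=0$. Suppose $v=r'>0$. Let $\ell_j=dP_{j,0,v}/dP_0$ and
$$\Lambda=e^{r'^2/2+\theta^2s^2/4}\le ke^{-\theta^2s^2/4}.$$
Let $\bar\ell$ be the average of $\ell_j\mathbf 1[\ell_j\le\Lambda]$ over the leaves. Under $P_0$, given the $n$ values of $\xi$, these terms are i.i.d. Their conditional mean is at most $1$, and their conditional variance is at most $\Lambda$. By (11), their unconditional mean is at least $0.99$. Hence
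$$\mathbb E_0|\bar\ell-1|\le0.01+\sqrt{3\Lambda/k}\le0.1.$$
The average of $P_{j,0,v}(E)$ over the leaves is therefore at least $\mathbb E_0[\bar\ell\,\mathbf 1_E]\ge0.4$. Choose a leaf $j$ attaining at least this value.

If $z'=0$, the second assertion follows from $0.4>\delta$. Otherwise $z'^2\le z^2-\theta^2s^2$, and (11) gives
$$P_{j,x,v+w}(E)\ge0.39\,e^{-z'^2/2-\theta^2s^2/4}\ge0.39\,\delta\,e^{\theta^2s^2/4}>\delta.\qquad\square$$

In what follows, restricting to $\beta\ge\theta$ and replacing $(r,z)$ by $(r',z')$ changes each maximum over $\alpha$ by $O(\theta s)$, with an absolute constant.

### 6.1 Two opposing groups

Split the $k$ indices into two groups, each of size at least $k/3$. Give the groups conditional means $\alpha\xi$ and $-\alpha\xi$. For one of the groups, the learner's output lies outside it with $P_0$-probability at least $1/2$. Replacing $\xi$ by $-\xi$ if necessary, we may take this group to be $\mathcal A$, with $t=0$.

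Apply Lemma 5 with $v=r'$ and $(x,w)=z'(2\alpha,\beta)/S$. Under $P_{j,x,r'+w}$, the hypothesis $h_j$ is optimal and has mean reward $(\alpha x+\beta r'+\beta w)/\sqrt n$. Every hypothesis outside $\mathcal A$ has mean reward at most $-\alpha x/\sqrt n$. One of these is returned with probability greater than $\delta$, so
$$\bar\epsilon_j\ge2\alpha x+\beta w+\beta r'=z'S+\beta r'.$$
Maximizing over $\alpha$ gives $\max_j\bar\epsilon_j\ge G(r,z)-O(\theta s)$.

### 6.2 One hypothesis against a group

Now let $X_1=-\xi$ and $\mathcal A=\{2,\dots,k\}$. Under $P_{j,-z',0}$, the mean reward of $h_1$ exceeds that of every leaf by $((1+\alpha)z'-t)/\sqrt n$. Lemma 5 with $v=w=0$ shows that
$$P_0(\hat h\ne h_1)\ge\tfrac12\quad\Longrightarrow\quad\bar\epsilon_1\ge(1+\alpha)z'-t.\tag{12}$$
Here and below, a nonpositive lower bound holds trivially.

We may assume $\bar\epsilon_1\le5s$, since $A(r,z)\le5s$. Take $t=(1+\alpha)z'-\bar\epsilon_1-\theta s$. Then (12) forces $P_0(\hat h=h_1)>1/2$.

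Apply Lemma 5 to this event, with $v=r'$ and $(x,w)=z'(1+\alpha,\beta)/\sqrt{2+2\alpha}$. The mean reward of the resulting leaf $j$ exceeds that of $h_1$ by $(t+z'\sqrt{2+2\alpha}+\beta r')/\sqrt n$. If this gap is positive, then $h_j$ is optimal, while $h_1$ is returned with probability greater than $\delta$. Consequently
$$\bar\epsilon_1+\bar\epsilon_j\ge z'(1+\alpha+\sqrt{2+2\alpha})+\beta r'-\theta s.$$
Maximizing over $\alpha$ gives $\bar\epsilon_1+\max_{j\ge2}\bar\epsilon_j\ge A(r,z)-O(\theta s)$.

Taking $\theta$ to be a small multiple of $\gamma$ proves (10), and with it Theorem 2. □

## 7 Discussion

Theorem 2 stops at ranks with $\log k$ a small multiple of $n$. Beyond that point the answer is governed by the binary divergence $\mathrm{kl}$. Let
$$\Psi(u)=\max\{p-t:\ t,p\in[0,1],\ \mathrm{kl}(t\|p)\le u\}.$$
This function is nondecreasing and concave, with $\Psi(0)=0$ and $\Psi\le1$.

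**Theorem 4.** *For all $\gamma,c\in(0,1)$ there is $C$ such that the following holds when $n\ge C\log(1/\delta)$.*

1. *In Theorem 1, one can also guarantee error at most $\Psi(\frac{\log k}n)+\gamma$ at every rank with $\log k\ge cn$.*
2. *For these $k$, the list in Theorem 2 satisfies $\epsilon_h^*\ge\Psi(\frac{\log k}n)-\gamma$ for all $h\notin\{h_1,\dots,h_{k-1}\}$.*

*Proof.* For the first part, replace the score of each $j>K$ in Algorithm 1 by
$$\max\Big\{p:\ \mathrm{kl}(\hat R(h_j)\|p)\le\frac{(r_j+z)^2}{2N}\Big\}+\frac{11z}{2\sqrt N}.$$
As $j\to\infty$ these scores tend to a limit above the score of $h_1$, so a minimizer exists. By Pinsker's inequality, the new score is at most the old one. By the kl form of Hoeffding's inequality [19], it is at least $R(h_j)+11z/(2\sqrt N)$, except with probability $e^{-(r_j+z)^2/2}$. This replaces the event $M_j\le r_j+z$ in Section 5.1, so all guarantees proved there remain valid.

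For large $C$, the condition $\log k\ge cn$ implies $k>K$. The same comparison of scores then bounds the error by
$$\Psi\Big(\frac{(r_k+z)^2}{2N}\Big)+\frac{13z}{2\sqrt N}\le\frac{(1+\theta)^2}{1-2\theta}\,\Psi\Big(\frac{\log k}n\Big)+\frac{13z}{2\sqrt N}.$$
Take $\theta$ small and $C$ large.

For the second part, take a pair attaining $\Psi(\frac{\log k}n)$ and mix it with $(\frac12,\frac12)$, giving the latter weight $\gamma/2$. The resulting pair $(t,p)$ lies in $[\gamma/4,1-\gamma/4]^2$ and satisfies
$$p-t\ge\Psi\Big(\frac{\log k}n\Big)-\frac\gamma2,\qquad n\,\mathrm{kl}(t\|p)\le\Big(1-\frac\gamma2\Big)\log k.$$

Under $P_0$, give any $k$ chosen hypotheses independent $\mathrm{Ber}(p)$ losses, and all others loss $1$. Let $P_j$ change the $j$-th mean to $t$. For large $C$, Chebyshev's inequality gives $P_j[dP_j/dP_0\le k^{1-\gamma/4}]\ge0.99$.

As in Section 6.1, there is a group of at least $k/3$ indices that the learner avoids with $P_0$-probability at least $1/2$. The truncation argument of Lemma 5, with $\Lambda=k^{1-\gamma/4}$, gives a member $j$ such that the group is avoided with $P_j$-probability at least $0.4$. The error allowed for that member is therefore at least $p-t$. The ordering argument after (10) finishes the proof. □

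Theorems 1, 2 and 4 together describe the region to first order at all ranks, whenever $\log(1/\delta)=o(n)$ and $k/\delta\to\infty$. We do not obtain sharp constants when $k/\delta$ stays bounded, since $C/\sqrt n$ is then of leading order, or when $\log(1/\delta)$ is comparable to $n$. We also make no claim that the calibration step is computationally efficient. The question in [1] about restricted families of losses is not addressed here.

## References

[1] Q. Yu and S. Avestimehr. Agnostic transfer learning.

[2] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[3] D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37, 1999.

[4] M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

[5] W. M. Koolen. The Pareto regret frontier. *NeurIPS*, 2013.

[6] T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

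[7] R. E. Bechhofer. A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Annals of Mathematical Statistics*, 25, 1954.

[8] R. Jacobovic and O. Zuk. On the asymptotic efficiency of selection procedures for independent Gaussian populations. *Electronic Journal of Statistics*, 2017.

[9] P. Glynn and S. Juneja. Selecting the best system and multi-armed bandits. arXiv:1507.04564, 2015.

[10] J. Joo. Selecting the best arm in one-shot multi-arm RCTs: The asymptotic minimax-regret decision framework for the best-population selection problem. arXiv:2509.03796, 2025.

[11] M. Fromont. Model selection by bootstrap penalization for classification. *Machine Learning*, 66, 2007.

[12] V. Spokoiny and N. Willrich. Bootstrap tuning in ordered model selection. arXiv:1507.05034, 2015.

[13] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

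[14] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

[15] I. Csiszár and J. Körner. Broadcast channels with confidential messages. *IEEE Transactions on Information Theory*, 24, 1978.

[16] S. Chatterjee. A generalization of the Lindeberg principle. *Annals of Probability*, 34, 2006.

[17] V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 41, 2013.

[18] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[19] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[20] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

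## A Proof of Theorem 3

Use the notation of Section 6. Let $p_j$ be $2\sqrt n$ times the penalty of $h_j$. Among $h_1,\dots,h_k$, the rule prefers larger values of $\sqrt n\bar X_j-p_j$, where $\bar X_j$ is the empirical mean reward.

Fix an index $i$ and a set of leaves $\mathcal A\not\ni i$. Suppose that $p_j\le p_i+d$ for all leaves, where $|d|\le4s$. Set $X_i=-\xi$, and set all remaining non-leaf coordinates to $-1$. Let $v$ be as in Lemma 5, and take $t=d-\beta v+\theta s$. Consider the event
$$E=\{\sqrt n(\bar X_j-\bar X_i)\le d\text{ for all }j\in\mathcal A\}.$$

Under $P_{j,0,v}$, the variable $\sqrt n(\bar X_j-\bar X_i)$ has mean $d+\theta s$ and variance at most $4$. So $P_{j,0,v}(E)\le4/(\theta s)^2<0.4$ for every leaf $j$. Lemma 5 then implies $P_0(E)<1/2$.

Outside $E$, some leaf strictly beats $h_i$, so $h_i$ is not returned. The argument for (12) gives
$$\bar\epsilon_i\ge(1+\alpha)z'+\beta v-d-\theta s.$$
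Maximizing over $\alpha$, first with $v=r'$ and then with $v=0$, we obtain
$$\bar\epsilon_i\ge z+s-d-O(\theta s)\quad\text{if }|\mathcal A|\ge k/3,\tag{13}$$
$$\bar\epsilon_i\ge2z-d-O(\theta s)\quad\text{for any nonempty }\mathcal A.\tag{14}$$

For the first claim, let $i$ have the largest penalty, and let all other indices be leaves. Apply (13) with $d=0$.

For the second claim, let $j^*$ have the largest penalty among $2,\dots,k$, and put $d^*=p_{j^*}-p_1$.

- If $|d^*|\le4s$, apply (13) with $i=1$, $\mathcal A=\{2,\dots,k\}$ and $d=d^*$. Apply (14) with $i=j^*$, $\mathcal A=\{1\}$ and $d=-d^*$. Add the two bounds.
- If $d^*<-4s$, use only the first application, with $d=-4s$.
- If $d^*>4s$, use only the second application, with $d=-4s$.

In every case $\bar\epsilon_1+\bar\epsilon_{j^*}\ge3z+s-O(\theta s)$. Divide by $2\sqrt n$, and take $\theta$ to be a small multiple of $\gamma$. □

## B Proof of Lemma 2

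For $v=(v_j)_{j\ne k}$, put
$$\pi_j(v)=\frac{e^{\lambda v_j}}{1+\sum_ie^{\lambda v_i}},\qquad\Phi(v)=\sum_j\pi_j(v)\in(0,1).$$
Then $\Phi(v+h)\le e^{\lambda\|h\|_\infty}\Phi(v)$. Also $\partial_i\pi_j=\lambda(\mathbf 1[i=j]\pi_j-\pi_i\pi_j)$. By repeated differentiation, for $a\le3$ the absolute values of all partial derivatives of $\Phi$ of order $a$ sum to $O(\lambda^a)\Phi$, with a constant independent of $K$.

Let $Y_j=M_j-M_k-t_j-\Delta$, and define $Y'$ in the same way from $M'$. If $\max_jY_j'\le-\Delta$, then $\Phi(Y')\le Ke^{-\lambda\Delta}=e^{-z^2/2}$. The hypothesis therefore gives $\mathbb E\Phi(Y')\le2e^{-z^2/2}$.

Replace the $N$ independent summands of $Y'$ by those of $Y$, one at a time. At one step, let $\zeta'$ and $\zeta$ be the old and new summands, and let $H$ be the rest of the sum, including the constant shift. Both summands are centered, independent of $H$, and bounded by $4/\sqrt N$ in supremum norm. Their covariances differ entrywise by at most $4\kappa/N$. Since $\lambda\le\sqrt N$, Taylor's theorem gives
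$$|\mathbb E\Phi(H+\zeta)-\mathbb E\Phi(H+\zeta')|\le O\Big(\frac{\lambda^2\kappa}N+\frac{\lambda^3}{N^{3/2}}\Big)\,\mathbb E\Phi(H).$$
Moreover, $\mathbb E\Phi(H)\le e^4\,\mathbb E\Phi(H+\zeta')$. Multiplying the resulting factors over the $N$ steps yields
$$\mathbb E\Phi(Y)\le\exp\big(C_0(\lambda^2\kappa+\lambda^3/\sqrt N)\big)\,\mathbb E\Phi(Y').$$
Finally, $\Phi(Y)\ge1/2$ whenever $\max_jY_j>0$, so Markov's inequality proves the lemma. □
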